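# Spurious Fixed Points of Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge matching turns a paired dataset into a Markov diffusion with the correct marginals. At positive noise, the only pairing it is expected to reproduce is the Schrödinger bridge. De Bortoli et al. (2023) state this for general reference diffusions, and prove it for Brownian motion under hypotheses that include finite second moments. We find the moment exponent at which the statement breaks down. For every $p<2$, we construct a reference with smooth drift of linear growth, and marginals with smooth densities, finite entropy and finite $p$-th moments, for which bridge matching preserves a continuum of couplings. None of them is the Schrödinger bridge. The exponent $2$ is sharp. The drift is also needed: for Brownian motion, we prove that any moment of order $p>1$ gives uniqueness.

## 1 Introduction

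Bridge matching extends diffusion models to transfer tasks between two arbitrary distributions (Peluchetti, 2023; Liu et al., 2023). Each training pair is joined by a bridge of a reference diffusion, and the drifts of these bridges are regressed on the current state. The learned process has the right marginal at every time (Gyöngy, 1986), but it usually pairs the endpoints differently from the training data.

The main result of De Bortoli et al. (2023) is that the pairing survives if and only if it is the static Schrödinger bridge. This motivates their augmentation of the drift with the initial point. It also separates bridge matching from deterministic flow matching, which can have many fixed points. They state the result for a reference with a general drift. Their proof covers Brownian motion, with finite entropies, finite second moments and regularity conditions on the coupling, and they note that their conditions are not tight.

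We ask how far this result extends. Is noise alone enough to make the fixed point unique? We show that it is not. For references with smooth drift of linear growth, uniqueness holds with two moments and fails for every smaller exponent. For Brownian motion it holds for every exponent $p>1$.

The usual proof of uniqueness says that bridge matching lowers a relative entropy unless the coupling is optimal. In our example, the entropy dissipated at each spatial scale is replaced from larger scales, so the coupling is stationary without being optimal.

Section 2 fixes the setting and Section 3 states the results. Section 4 derives the counterexample from a discrete model, which is realized by a diffusion in the appendix. Sections 5 and 6 cover related work and limitations.

**Notation.** For a path measure $\mathbb P$, we write $\mathbb P_t$ and $\mathbb P_{s,t}$ for its marginals. The standard Gaussian density is $\varphi$, and $\operatorname{osc}_JB=\sup_{s,t\in J}|B_t-B_s|$. A law has *finite entropy* if it has a density $f$ with $f\log f$ integrable. Constants $c,C>0$ may change between lines.

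## 2 Background

**Reference process.** The reference $\mathbb Q$ solves $dX_t=b_t(X_t)dt+dB_t$ in $\mathbb R^d$ on $[0,T]$. By scaling, our results hold for every horizon and every positive constant noise level. We assume the following.

**A1.** *The drift $b$ is smooth in $(t,x)$, satisfies $|b_t(x)|\le C_b(1+|x|)$, and vanishes for $t\ge t_*$, where $t_*<T$.*

The last condition makes the end of each bridge explicit. Let $q_t(x,y)$ be the density of $X_T$ at $y$ given $X_t=x$, and put $q=q_0$. By Doob's $h$-transform, the bridge $\mathbb Q^{x,y}$ from $x$ to $y$ has drift
$$\beta^y_t=b_t+\nabla\log q_t(\cdot,y).$$

**Bridge matching.** Let $\Pi$ be a coupling of $\Pi_0$ and $\Pi_T$ with finite first moments. Put
$$\mathbb P=\int\mathbb Q^{x,y}\,\Pi(dx,dy),\qquad v_t(x)=\mathbb E_{\mathbb P}\big[\beta_t^{X_T}(X_t)\mid X_t=x\big].$$
The regression target is integrable by Lemma 4. A *bridge matching process* for $\Pi$ is a Markov weak solution $\mathbb M$ of $dX_t=v_t(X_t)dt+dB_t$ with $\mathbb M_t=\mathbb P_t$ for all $t$. We call $\Pi$ a *fixed point* if such a process has $\mathbb M_{0,T}=\Pi$. When the process exists and is unique, we write $\mathcal B(\Pi)=\mathbb M_{0,T}$. Iterating $\mathcal B$ is Iterative Markovian Fitting (Shi et al., 2023; Peluchetti, 2023).

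**Schrödinger bridges.** The static Schrödinger bridge is the coupling of the form
$$\Pi^\star(dx,dy)=q(x,y)\,\nu_0(dx)\,\nu_T(dy),\tag{1}$$
with $\sigma$-finite $\nu_0,\nu_T$. Since $-\log q$ is continuous and bounded below, every pair of marginals has exactly one such coupling. It minimizes the entropic transport problem with cost $-\log q$ whenever that problem has a finite value (Ghosal et al., 2022, Theorem 1.3 and Corollary 2.6).

## 3 Fixed points of bridge matching

**Failure of uniqueness.** Our main result is the following construction.

**Proposition 1.** *Let $1\le p<2$ and $d\ge26$. There are a drift satisfying* **A1** *and marginals with smooth densities, finite entropy and finite $p$-th moments, together with pairwise disjoint weakly compact sets $\mathcal K_s$ of their couplings, indexed by a nontrivial interval, such that:*

*(a) every $\Pi\in\mathcal K_s$ has a unique bridge matching process, and $\mathcal B(\Pi)\in\mathcal K_s$;*

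*(b) every $\mathcal K_s$ contains a fixed point;*

*(c) no $\mathcal K_s$ contains $\Pi^\star$.*

In particular, Iterative Markovian Fitting started in $\mathcal K_s$ has no subsequence converging to the Schrödinger bridge.

**Sharpness.** The example cannot have second moments, and for $p>1$ its reference cannot be Brownian.

**Proposition 2.** *Assume* **A1** *and that the marginals have finite entropy. Assume also that either*

*(a) the marginals have finite second moments, or*

*(b) $b=0$ and the marginals have finite $p$-th moments for some $p>1$.*

*Then $\Pi$ is a fixed point if and only if $\Pi=\Pi^\star$.*

Neither part assumes regularity of the coupling. Part (a) is the entropy argument of Shi et al. (2023) and De Bortoli et al. (2023), together with the observation that fixed points have finite mutual information. In part (b) the entropies in that argument can be infinite, and we first subtract the kinetic energy of the mean velocity. The proof is in Appendix C.

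**Comparison with augmented bridge matching.** The augmented procedure samples $\mathbb P$ itself. At the fixed points of Proposition 1, the two procedures have the same time marginals and the same endpoint coupling. Their path laws still differ, because $\mathbb P$ is Markov only when $\Pi=\Pi^\star$.

## 4 A stationary cascade

**Sites, edges and wells.** The marginals will be supported near points $x_0,x_1,\dots$, called *sites*. Even sites carry $\Pi_0$ and odd sites carry $\Pi_T$. An *edge* is a pair $e=\{i,n\}$ with $0\le i<n$ and $n-i$ odd. Its *top* is $n$ and its *length* is $n-i$. It is *short* if its length is at most $9$, and *long* otherwise. A coupling gives it a mass $\pi_e=\pi_{i,n}$.

The bridge along $e$ will pass through a potential well with index
$$\kappa(\{i,n\})=\begin{cases}i&n-i=1,\\ i+1&n-i=3,\ i\le2,\\ i-3&n-i=3,\ i\ge3,\\ n-2&n-i=5,\\ n-6&n-i\ge7.\end{cases}$$
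Omitting negative indices, the edges that use well $k$ are
$$\{k,k+1\},\quad\{k+3,k+6\},\quad\{k-3,k+2\},\quad\{i,k+6\}\ (i\le k-1),\tag{2}$$
and also $\{k-1,k+2\}$ when $k\le3$.

Let $\sigma_k$ be their total mass, and let $\sigma_k(i)$ be the mass of those containing $i$. A Markov process that forgets its past in each well produces the edge masses
$$F(\pi)_{i,n}=\sum_k\frac{\sigma_k(i)\,\sigma_k(n)}{\sigma_k},\qquad 0/0=0.\tag{3}$$
By (2), only the wells $n-6\le k\le n$ contribute.

**The mechanism.** Suppose that the edges of length one carry most of the mass. Any other edge then usually exchanges endpoints with the length-one edge in its well:
$$\begin{aligned}\{n-3,n\}+\{n-6,n-5\}&\longrightarrow\{n-6,n-3\}+\{n-5,n\},\\ \{n-5,n\}+\{n-2,n-1\}&\longrightarrow\{n-5,n-2\}+\{n-1,n\}.\end{aligned}$$
So an edge of length three with top $n$ produces two such edges, with tops $n-3$ and $n-2$. Masses proportional to $\theta^n$ are stationary when
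$$\theta^2+\theta^3=1,\qquad \theta=0.7548\ldots$$
Each exchange has to lower the cost $-\log q$, so costs must grow faster than $\theta^{-n}$. Under **A1** they are at most quadratic in the endpoints. This is the reason for the exponent $2$.

**Realization by a diffusion.** Given $p<2$, fix $\lambda>1$ and $\vartheta$ with
$$\theta^{-1}<\lambda^2\le4/3,\qquad\theta<\vartheta<\lambda^{-p}.$$
Put $R_n=R\lambda^n$, where $R$ is large. Put $\bar h_k=(1-\vartheta)\vartheta^k$ for $k\ge0$, and $\bar h_{-1}=0$. Site $i$ will satisfy $|x_i|=100R_i$. It carries mass $\bar h_{i-1}+\bar h_i$, spread by a fixed smooth density over the unit ball around $x_i$. This defines two probability measures with smooth densities, finite entropy and finite $p$-th moments.

Write $\mathsf a_n,\mathsf b_n,\mathsf c_n,\mathsf d_n$ for the total masses of the edges with top $n$ and, respectively, length $3$, length $5$, length $7$ or $9$, and length at least $11$. Let $\mathcal D$ be the set of couplings with $\mathsf d_n\le\mathrm e^{-R_n}$ for all $n$.

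**Proposition 3.** *There are $T,c,C>0$ such that, for all large $R$, the sites and a drift satisfying* **A1** *can be chosen with the following properties.*

*(a) The map $\mathcal B$ is well defined and weakly continuous on $\mathcal D$.*

*(b) Let $\Pi\in\mathcal D$, let $\pi'$ be the edge masses of $\mathcal B(\Pi)$, and put $\varepsilon_n=CR_n\mathrm e^{-\lambda R_n}$. For every $n$ and every short edge $e$ with top $n$,*
$$|\pi'_e-F(\pi)_e|\le\varepsilon_n,\qquad\mathsf d_n(\pi')\le\mathsf d_n(F(\pi))+\varepsilon_n.$$

*(c) The Schrödinger bridge satisfies $\pi^\star_{i,i+3}\,\pi^\star_{i+1,i+2}\le\mathrm e^{-cR_i^2}$ for $i\ge3$.*

The reference is Brownian except during a short interval in the middle. In that interval, narrow wells mix the particles they hold, and a shear then displaces the particles that are far from the wells and the origin. A bridge therefore takes the well that requires the smallest detour. The proof is in Appendix B.

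*Proof of Proposition 1.* Put $\omega=\theta^2/\vartheta<\theta$, and choose $\iota>0$ with
$$\omega^3+(1+2\iota)\omega^2+\iota<1.\tag{4}$$
Set $\bar{\mathsf a}_3=\theta^6$, $\bar{\mathsf a}_n=\theta^n$ for $n\ge4$, and $\bar{\mathsf b}_n=\theta^n$ for $n\ge6$, with all other entries zero. Then $\bar{\mathsf a}_n=\bar{\mathsf a}_{n+3}+\bar{\mathsf b}_{n+2}$ for $n\ge3$, and $\bar{\mathsf b}_n=1_{n\ge6}\bar{\mathsf a}_n$. Let $\mathcal K_s$ consist of the couplings in $\mathcal D$ such that, for all $n$,
$$|\mathsf a_n-s\bar{\mathsf a}_n|\le s^{3/2}\omega^n,\qquad|\mathsf b_n-s\bar{\mathsf b}_n|\le(1+2\iota)s^{3/2}\omega^n,\qquad\mathsf c_n\le\iota s^{3/2}\omega^n.$$
These sets are convex and weakly compact. They are disjoint because $\mathsf a_n/\theta^n\to s$.

Take $s\in[s_0/2,s_0]$ with $s_0$ small. Then take $R$ so large that, for all $n$,
$$\mathrm e^{-R_n}\le s^2\omega^n,\qquad\varepsilon_n+2\mathrm e^{-R_{n+4}}\le\tfrac12\mathrm e^{-R_n}.\tag{5}$$
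The implicit constants below do not depend on $s$, $R$ or the indices.

Taking alternating sums shows that the marginal constraints are equivalent to
$$\sum_{i\le k<n}(-1)^{k-i}\pi_{i,n}=\bar h_k\qquad(k\ge0).$$
They determine the length-one masses from the others, and give
$$\pi_{k,k+1}=\bar h_k+O(s\theta^k)\ge\bar h_k/2.$$
In particular, the choice $\mathsf a=s\bar{\mathsf a}$, $\mathsf b=s\bar{\mathsf b}$, $\mathsf c=\mathsf d=0$ defines a coupling, so $\mathcal K_s$ is nonempty.

Let $\Pi\in\mathcal K_s$. In well $k$, the edges other than $\{k,k+1\}$ have total mass $O(s\theta^k)$. A term of (3) is therefore $O(s^2\omega^k)$ if neither site lies in $\{k,k+1\}$. If exactly one site does, the term is $\sigma_k(j)+O(s^2\omega^k)$, where $j$ is the other site. Reading these masses from (2) and using Proposition 3(b), we obtain
$$\begin{aligned}\mathsf a_n'&=\mathsf a_{n+3}+\mathsf b_{n+2}+\pi_{n-3,n+6}+O(s^2\omega^n)\qquad(n\ge3),\\ \mathsf b_n'&=1_{n\ge6}(\mathsf a_n+\mathsf c_n)+O(s^2\omega^n),\\ \mathsf c_n'&=O(s^2\omega^n),\\ \mathsf d_n'&\le O(s)\,\mathsf d_n+\mathsf d_{n+4}+\mathsf d_{n+6}+\varepsilon_n.\end{aligned}$$
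The first three terms of the last line come from wells $n-6$, $n-2$ and $n$. Since $\pi_{n-3,n+6}\le\mathsf c_{n+6}$, conditions (4) and (5) give $\mathcal B(\Pi)\in\mathcal K_s$ when $s_0$ is small. This proves (a), and the Schauder–Tychonoff theorem gives (b).

Finally, $\pi_{i,i+3}\pi_{i+1,i+2}\ge cs(\theta\vartheta)^i$ on $\mathcal K_s$. For large $i$ this is incompatible with Proposition 3(c), which proves (c). ∎

## 5 Related work

**Bridge matching and Markovian fitting.** Schrödinger bridges are characterized among mixtures of bridges by the Markov property (Léonard et al., 2014). Shi et al. (2023) and Peluchetti (2023) base Iterative Markovian Fitting on this fact. The closest result to ours is that of De Bortoli et al. (2023), who require only that the endpoint coupling be preserved. Gentiloni Silveri et al. (2025) obtain exponential convergence for Langevin references, with a long horizon, weakly or strongly log-concave marginals, and a finite-entropy condition. Han (2026) considers Brownian interpolants with heavy-tailed endpoints. We know of no earlier non-Schrödinger fixed point for a smooth nondegenerate diffusion reference.

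**Deterministic matching.** At zero noise, non-optimal fixed points appear in Liu (2022), and Hertrich et al. (2025) construct them even for gradient velocities. These examples use trajectories that do not meet, whereas all our bridges have positive densities everywhere at interior times. Our proof of Proposition 2(b) borrows Liu's use of Jensen's inequality for general convex costs.

**Discrete projections and cascades.** Formula (3) is a discrete-time Markovian projection with one intermediate time, as in Gushchin et al. (2024). The idea of a stationary state sustained by a flux across scales comes from the Kolmogorov–Zakharov solutions of kinetic equations (Zakharov et al., 1992).

## 6 Discussion

For references satisfying **A1**, the fixed-point theorem extends to finite second moments and to no smaller moment exponent.

In our example every coupling has infinite entropic cost, which is why we use definition (1). The continuum of fixed points does not depend on that convention. Moreover, $\mathcal B$ depends only on the bridges. We may thus replace $\mathbb Q$ by the Markov measure $\int\mathbb Q^{x,y}d\Pi^\star$, which need not satisfy **A1**. The Schrödinger problem then has value zero, and all the spurious fixed points remain.

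Our drift depends on $p$ and is not globally Lipschitz, and we have not optimized the dimension. We do not know whether an Ornstein–Uhlenbeck reference admits such an example, or whether Proposition 2(b) holds at $p=1$.

## References

- V. De Bortoli, G.-H. Liu, T. Chen, E. A. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
- M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
- P. Ghosal, M. Nutz, E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.*, 2022.
- N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev, A. Korotin. Adversarial Schrödinger bridge matching. *NeurIPS*, 2024.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.
- Z. Han. Displacement moments and path-terminal separation in Brownian interpolant sampling. arXiv:2610.37413, 2026.
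- J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- C. Léonard, S. Rœlly, J.-C. Zambrini. Reciprocal processes. A measure-theoretical point of view. *Probab. Surveys*, 2014.
- G.-H. Liu, A. Vahdat, D.-A. Huang, E. A. Theodorou, W. Nie, A. Anandkumar. I²SB: Image-to-image Schrödinger bridge. *ICML*, 2023.
- Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
- S. Meyn, R. Tweedie. Stability of Markovian processes III. *Adv. Appl. Probab.*, 1993.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
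- D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.
- V. Zakharov, V. L'vov, G. Falkovich. *Kolmogorov Spectra of Turbulence I*. Springer, 1992.

## Organization of the appendix

Appendix A collects general facts about bridges and the map $\mathcal B$. Appendix B constructs the reference and proves Proposition 3. Appendix C proves Proposition 2.

## A Basics on bridges

Along a path, we abbreviate $\beta_t^{X_T}(X_t)$ to $\beta_t$, and likewise for $b$ and $v$. By interior parabolic regularity, the transition densities of $\mathbb Q$ are positive and continuous, and $q_t(x,y)$ is smooth in $(t,x)$ with gradient continuous in $y$.

**Lemma 4.** *Assume* **A1** *and put $\ell=1+|x|+|y|$. Then $\mathrm e^{-C\ell^2}\le q(x,y)\le C$ and, for $t<T$,*
$$\mathbb E^{x,y}\int_0^T|\beta_s|^{3/2}ds\le C\ell^{3/2},\qquad\mathbb E^{x,y}\Big(\int_0^t(|\beta_s|^2+|b_s|^2)\,ds\Big)^2\le C_t\ell^4.$$
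*The constants depend on $b$ only through $C_b$ and $t_*$.*

*Proof.* We have $q(x,y)=\mathbb E^x[q_{t_*}(X_{t_*},y)]$, where $q_{t_*}$ is a Gaussian kernel. This gives the upper bound, and Jensen's inequality gives the lower bound.

Under the bridge, put $N=\int_0^{t_*}(\beta-b)\cdot dB$ and $E=\int_0^{t_*}|\beta-b|^2dt$. Itô's formula gives
$$N+E/2=\log\big(q_{t_*}(X_{t_*},y)/q(x,y)\big)\le C\ell^2.$$
Since $\mathbb E\,\mathrm e^{-N/2-E/8}\le1$, we get $\mathbb E\,\mathrm e^{E/8}\le\mathrm e^{C\ell^2}$, and hence $\mathbb EE^2\le C\ell^4$. Gronwall's lemma then gives $\mathbb E\sup_{t\le t_*}|X_t|^4\le C\ell^4$.

After $t_*$ the process is a Brownian bridge. Its drift is $(y-X_{t_*})/(T-t_*)$ plus a centered Gaussian with variance at most $1/(T-t)$ in each coordinate. Both estimates follow. ∎

**Lemma 5.** *Let $\Pi$ have finite first moments, and suppose that*
$$\mathbb E_{\mathbb P}\int_0^t|\beta_s|^2\,1_{|X_s|\le L}\,ds<\infty\qquad(t<T,\ L<\infty).\tag{6}$$
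*Then $\Pi$ has a unique bridge matching process. The map $\mathcal B$ is weakly continuous on the set of such couplings with given marginals.*

*Proof.* The curve $\mathbb P_t$ is a weakly continuous solution of the Fokker–Planck equation with drift $v$, and $\iint|v_t|\,d\mathbb P_t\,dt<\infty$. Every such curve consists of the marginals of a weak solution of the SDE (Trevisan, 2016, Theorem 2.5).

By (6) and Jensen's inequality, any solution with these marginals has $E_t=\int_0^t|v|^2ds<\infty$ almost surely for $t<T$. Apply Girsanov's theorem on $\{E_t<L\}$ and let $L\to\infty$. On $[0,t]$, the solution has density
$$1_{E_t<\infty}\exp\Big(\int_0^tv\cdot dX-E_t/2\Big)$$
with respect to Brownian motion started from $\Pi_0$. This determines the solution. The density is multiplicative in time, so the solution is Markov.

For continuity, let $\mu_t^{x,y}$ be the density of $\mathbb Q_t^{x,y}$. The map
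$$(x,y)\longmapsto(\mu^{x,y},\beta^y\mu^{x,y})\in L^1((0,T)\times\mathbb R^d)$$
is continuous. This follows from Scheffé's lemma for the first component, and from Vitali's theorem and the $L^{3/2}$ bound of Lemma 4 for the second. Its norm is at most $C\ell$. Hence, if $\Pi^m\to\Pi$ weakly with fixed marginals, the mixture densities and fluxes $(\mu^m,v^m\mu^m)$ converge in $L^1$ to $(\mu,v\mu)$.

For every continuous compactly supported $\tilde v$, it follows that
$$\mathbb E_{\mathbb M^m}\int_0^T|v^m-\tilde v|\,dt\longrightarrow\|(v-\tilde v)\mu\|_{L^1},$$
and the limit can be made arbitrarily small. This gives tightness of $(\mathbb M^m)$. It also lets us pass to the limit in the martingale problem, by first replacing $v^m$ with $\tilde v$. Every limit point has drift $v$ and marginals $\mathbb P_t$, so it equals $\mathbb M$. ∎

## B Proof of Proposition 3

Write points as $(\xi,w)\in\mathbb R^{d-1}\times\mathbb R$, and identify $\mathbb R^{d-1}$ with $\{w=0\}$. Put $\rho=\lambda^2$. Since $\rho>1/\theta$, we have $\rho^3>\rho+1$, $\lambda>1.15$ and $\lambda^{24}>29$.

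### B.1 Positions of the sites and wells

Because $\rho^3>\rho+1$, we can choose $\zeta$ with $\rho^2/(\rho^2-1)<\zeta<\rho^3$. Next choose $\epsilon>0$ with
$$(1+\rho^3)\epsilon<\zeta,\qquad\zeta+(1+\rho^5)\epsilon<\rho^2(\zeta-1).$$
Let $W_k=\{-3,0,1,2,3,6\}$, with $-1$ added when $k\le3$. Define penalties
$$u_0=u_1=0,\quad u_{-1}=u_2=\epsilon,\quad u_3=1,\quad u_6=(\zeta-1)/\rho^3,\quad u_{-3}=\zeta+\epsilon.$$

Put $N=d-2\ge24$, and let $\mathbf e_*$ and $(\mathbf e_j)_{j\in\mathbb Z/N\mathbb Z}$ form an orthonormal basis of $\mathbb R^{d-1}$. For a small $\delta>0$, set $g_m=\frac12+\rho^m(1-\delta u_m)>0$ and
$$x_i=100R_i\,\mathbf e_i,\qquad z_k=\frac{R_k}{100}\sum_{m\in W_k}\lambda^{-m}g_m\,\mathbf e_{k+m}+z_k^*\,\mathbf e_*.$$
Here $z_k^*>0$ is chosen so that $|z_k|=R_k$. Each $\lambda^{-m}g_m$ is at most $3$, so $z_k^*\in[0.99R_k,R_k]$.

Let $Z=\{0\}\cup\{z_k:k\ge0\}$. For $e=\{i,n\}$, put
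$$S_e(z)=\tfrac12|x_i-z|^2+\tfrac12|x_n-z|^2,\qquad S_e=S_e(z_{\kappa(e)}).$$

**Lemma 6.** *For small $\delta$ there is $c>0$, independent of $R$, such that the following hold.*

*(a) If $e$ has top $n$ and $z\in Z\setminus\{z_{\kappa(e)}\}$, then $S_e(z)\ge S_e+cR_n^2$.*

*(b) For $i\ge3$, $S_{\{i,i+3\}}+S_{\{i+1,i+2\}}-S_{\{i,i+1\}}-S_{\{i+2,i+3\}}=\delta\zeta R_i^2$.*

*(c) For $t\in[0,1]$ and all indices,*
$$|(1-t)(x_i-x_{i'})+t(z_k-z_{k'})|\ge c\big[(1-t)R_{i\vee i'}1_{i\ne i'}+tR_{k\vee k'}1_{k\ne k'}\big].$$

*Proof.* Put $G(i,k)=\langle x_i,z_k\rangle-R_k^2/2$. Minimizing $S_e(z_k)$ means maximizing the gain $G(i,k)+G(n,k)$. The origin has gain zero. If $m=i-k\in W_k$, then
$$G(i,k)=R_i^2(1-\delta u_m).\tag{7}$$
Otherwise the inner product vanishes, unless $i-k$ differs from some $m\in W_k$ by a nonzero multiple of $N$. In that case it is at most $\lambda^{-N}\max(g_m,\rho^{-m}g_m)R_{i\vee k}^2\le7\lambda^{-N}R_{i\vee k}^2$. Thus
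$$-\tfrac12R_k^2\le G(i,k)\le\tfrac14R_{i\vee k}^2-\tfrac12R_k^2\le\tfrac14R_i^2\qquad(i-k\notin W_k).\tag{8}$$

Suppose first that both offsets $i-k$ and $n-k$ lie in $W_k$ for some $k$. Then $n-i\le9$. By (7) and (8), for small $\delta$ such wells beat all other points of $Z$ by at least $cR_n^2$. Among them, offsets $(m,m')$ give the gain $R_i^2+R_n^2$ minus $\delta R_i^2$ times the penalty $u_m+\rho^{n-i}u_{m'}$. The table lists all possibilities.

| Length | Offsets of $\kappa(e)$ and penalty | Other offsets and penalties |
|---|---|---|
| $1$ | $(0,1)$: $0$ | $(-1,0)$: $\epsilon$; $(1,2)$: $\rho\epsilon$; $(2,3)$: $\epsilon+\rho$ |
| $3$, $i\le2$ | $(-1,2)$: $(1+\rho^3)\epsilon$ | $(-3,0)$: $\zeta+\epsilon$; $(0,3)$: $\rho^3$ |
| $3$, $i\ge3$ | $(3,6)$: $\zeta$ | $(-3,0)$: $\zeta+\epsilon$; $(0,3)$: $\rho^3$ |
| $5$ | $(-3,2)$: $\zeta+(1+\rho^5)\epsilon$ | $(1,6)$: $\rho^2(\zeta-1)$ |
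| $7$, $i\le2$ | $(-1,6)$ | none |
| $9$ | $(-3,6)$ | none |

In each row $\kappa(e)$ has the strictly smallest penalty. This proves (a) for these edges, and also proves (b).

The remaining edges have length at least $7$. Well $n-6$ gains at least $(1-\delta u_6-\rho^{-6}/2)R_n^2$. Any other well with $n-k\in W_k$ has $k\ge n-3>i$, so it gains at most $(1-\rho^{-3}/4)R_n^2$. All other wells gain at most $R_i^2+R_n^2/4<R_n^2/2$. Since $\rho^3>2$, part (a) follows for small $\delta$.

For (c), the $\mathbf e_*$ coordinate bounds the left side below by $tR_{k\vee k'}/10$ when $k\ne k'$. The left side therefore controls $t|z_k-z_{k'}|$. By the triangle inequality it also controls $(1-t)|x_i-x_{i'}|$. ∎

### B.2 The drift

We call a constant *geometric* if it depends only on the choices made so far, other than $R$. The remaining parameters are chosen in the order $\eta,r,H,\tau,K,R$. Here $\eta$, $r\le1/100$ and $\tau$ are small, and $H,K,R$ are large.

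Put $t_j=1+j\tau$, $T=t_6+1$, $L_k=KR_k$ and $\langle u\rangle=\sqrt{1+|u|^2}$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Define
$$\Gamma(s)=1+\int_{-\infty}^s\mathrm e^{2u}\psi(u)\,du.$$
Then $\Gamma''\ge2\Gamma'\ge0$. The ratio $\Gamma'/\Gamma$ is bounded, and is at least $1$ on $[1,\infty)$. Set
$$f_k=\langle L_k(\xi-z_k)\rangle,\qquad V_k=f_k+\langle L_kw\rangle,$$
$$\Gamma_k=\Gamma(f_k-rL_kR_k),\qquad\chi_k=1-\psi\Big(\frac{|\xi-z_k|}{rR_k}-3\Big).$$
The drift is
$$b_t(\xi,w)=\sum_k\alpha_k(t)\,\chi_k\,\nabla(-V_k+\log\Gamma_k)+\big(0,\ H\alpha(t)D(\xi)\big),\tag{9}$$
where:

- $\alpha_k$ is smooth with values in $[0,1]$, equals $1$ on $[t_1,t_4]$, and is supported in $[t_0,t_4+L_k^{-2}]\subset[t_0,t_5]$;
- $\alpha$ is a smooth probability density supported in $[t_5,t_6]$;
- $D\ge0$ is smooth, with $|D-\operatorname{dist}(\cdot,Z)|\le1$.

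The ball $\{|\xi-z_k|\le4rR_k\}$ is at distance at least $R_k/20$ from the other such balls, and the well drift on it is at most $CK|\xi|$. So **A1** holds with $t_*=t_6$ and with $C_b$ independent of $R$.

Well $k$ attracts $\xi$ radially for $|\xi-z_k|\le rR_k/2$, where $\Gamma_k=1$. It repels $\xi$ radially for $|\xi-z_k|\ge2rR_k$. The wells always push $w$ towards zero. We use three facts.

**(F1)** Suppose that $dY_u=-a_uY_u\,du+dB_u$ on $J=[s,t]$, with $a$ scalar. If $a\ge0$, then $|Y_t|\le|Y_s|+\operatorname{osc}_JB$. If $a\le0$, then $|Y_s|\le|Y_t|+\operatorname{osc}_JB$.

For $a\ge0$, variation of constants and integration by parts express the noise term as an average of increments of $B$. The other case follows by reversing time in this pathwise identity.

**(F2)** Under $\mathbb Q$, the path of $\xi$ on $J=[s,t]$ has diameter at most $C(\operatorname{osc}_JB+r|\xi_s|)$, with $C$ absolute.

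Indeed, $\xi$ moves like $B$ outside the balls, which settles the case where it visits at most one. If it visits several, each visited ball is joined to another by a drift-free excursion, so it has $R_k\le20\operatorname{osc}_JB$. The whole path then lies within $22\operatorname{osc}_JB$ of the origin.

**(F3)** Let $\mathsf N_k(a)=\{|\xi-z_k|\vee|w|\le aR_k\}$. The *pure well* is the diffusion with drift $-\nabla V_k$ everywhere. Its invariant law is $\varpi_k\propto\mathrm e^{-2V_k}$. Given $A',r,\tau$, the following are at most $\mathrm e^{-A'R_k^2}$ when $K$ is large:

- its total variation distance to $\varpi_k$ after time at least $\tau$, from any point of $\mathsf N_k(A')$;
- the mass of $\varpi_k$ outside $\mathsf N_k(r/4)$;
- its probability of reaching $\partial\mathsf N_k(r/2)$ in unit time, from any point of $\mathsf N_k(r/4)$.

To see this, center at $z_k$, and rescale space by $L_k$ and time by $L_k^2$. This gives one fixed diffusion, with potential $\langle\xi\rangle+\langle w\rangle$. Its generator satisfies $\mathcal LU\le-U/4+C$ for $U=\mathrm e^{\langle\xi\rangle}+\mathrm e^{\langle w\rangle}$. For a process with positive continuous transition densities, this inequality bounds the total variation distance to equilibrium at time $t$ by $CU\mathrm e^{-ct}$ (Meyn and Tweedie, 1993, Theorem 6.1). The first quantity is thus at most $C\mathrm e^{(A'K-c\tau K^2)R_k^2}$. The other two are at most $C(1+L_k^2)\mathrm e^{-rKR_k^2/4}$, by Markov's inequality and by optional stopping for $U$.

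### B.3 The bridges

Let $\gamma^e$ be the path that moves linearly from the even site of $e$ to $z_{\kappa(e)}$ on $[0,1]$, rests there until $t_6$, and moves linearly to the odd site on $[t_6,T]$. Put $I=[t_2,t_3]$.

**Lemma 7.** *For every $\eta>0$, one can choose $r\le\eta$, $H,\tau,K$ and $c>0$ so that the following holds for all large $R$. Let $e$ have top $n$ and well $k$, and let $x,y$ be within distance $1$ of its even and odd sites. Then:*

*(a) $|\log q(x,y)+S_e|\le\eta R_n^2$;*

*(b) $\mathbb Q^{x,y}(\sup_t|\xi_t-\gamma_t^e|>\eta R_{n'})\le\mathrm e^{-cR_{n'}^2}$ for every $n'\ge n$;*

*(c) $\mathbb Q^{x,y}(X_{t_2}\notin\mathsf N_k(r/4))+\mathbb E^{x,y}\int_I|\beta_t-b_t|^2dt\le\mathrm e^{-cR_n^2}$.*

*Proof.* Note that $1\le n-k\le6$. On $[0,t_6]$, the bridge has density $\varphi(y-X_{t_6})/q(x,y)$ with respect to the reference $\mathbb Q^x$ started at $x$. In this proof, $C$ is geometric.

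*Lower bound.* With $\mathbb Q^x$-probability at least $\exp(-\frac12|x-z_k|^2-o(R_n^2))$, we have $|X_1-z_k|\le1$ and $\operatorname{osc}_{[t_0,t_6]}B\le1$. On this event, (F1) gives $|X_{t_6}-z_k|\le5+3H$. Hence
$$q(x,y)\ge\mathrm e^{-S_e-o(R_n^2)}\ge\mathrm e^{-AR_n^2},\tag{10}$$
where $A$ is geometric.

*Choice of the well.* Let $\mathsf G$ be the event
$$\operatorname{osc}_{[0,t_6]}B\le C_1R_n,\qquad|w_{t_6}|\le C_1R_n,\qquad\operatorname{osc}_{[t_0,t_6]}B\le R_n/H.$$
For a large geometric $C_1$, and $\tau$ small given $H$, Gaussian tail bounds give
$$\mathbb E^x[\varphi(y-X_{t_6});\mathsf G^c]\le\mathrm e^{-2AR_n^2}.$$

On $\mathsf G$, (F1) gives $|w_t|\le CR_n$ for $t\le t_5$. The shear in (9) then forces $\min_{[t_5,t_6]}D(\xi_t)\le CR_n/H$. After $t_4$, the wells move $\xi$ by at most $\sum_jC/L_j\le1$. Using (F2) and taking $H\ge1/r$, we find $z\in Z$ with
$$|\xi_{t_4}-z|\le CR_n/H,\qquad\sup_{[t_0,t_6]}|\xi_t-z|\le CrR_n.\tag{11}$$

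Let $\mathsf G_z$ be the part of $\mathsf G$ on which (11) holds. It requires $|z|\le CR_n$, which leaves at most $n+C$ choices of $z$. Gaussian bounds for the first and last unit intervals give
$$\mathbb E^x[\varphi(y-X_{t_6});\mathsf G_z]\le\mathrm e^{-S_e(z)+CrR_n^2}.$$
For small $r$, this bound, (10) and Lemma 6(a) prove (a). They also give
$$\mathbb Q^{x,y}(\mathsf G_{z_k})\ge1-\mathrm e^{-cR_n^2}.$$

*Localization.* Given the middle of the path, its first and last unit intervals are Brownian bridges. Together with (11), this proves (b) for $n'=n$. After decreasing $c$, it also proves (b) whenever $R_{n'}/R_n$ is below a fixed constant.

For a large ratio, (F2) gives
$$\mathbb Q^x\Big(\sup_{t\le t_6}|\xi_t|>\eta R_{n'}/4\Big)\le C\mathrm e^{-c\eta^2R_{n'}^2}.$$
This bound remains of the required form after division by (10). The last interval is again a Brownian bridge, so (b) follows.

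*Time spent in the well.* Choose $H$ so large that $R_n/H$ and the first bound in (11) are less than $rR_k/2$. On $\mathsf G_{z_k}$, we then have $\Gamma_k(X_{t_4})=1$. We also have $|\xi_t-z_k|<3rR_k$ throughout $[t_1,t_4]$. Otherwise the path would cross the repelling annulus from radius $3rR_k$ to radius $2rR_k$, contradicting (F1).

On paths that stay within this radius, the Girsanov and Itô formulas give the density of the reference on $[t_1,t_4]$ with respect to the pure well:
$$\frac{\Gamma_k(X_{t_4})}{\Gamma_k(X_{t_1})}\exp\Big(-\int_{t_1}^{t_4}\frac{\mathcal L_k\Gamma_k}{\Gamma_k}(X_t)\,dt\Big).$$
Here $\mathcal L_k$ is the generator of the pure well. Since $f_k$ is convex,
$$\mathcal L_k\Gamma_k=|\nabla f_k|^2(\Gamma''/2-\Gamma')+\tfrac12\Gamma'\Delta f_k\ge0.$$
The density is therefore at most $1$ when $\Gamma_k(X_{t_4})=1$.

Apply (F3) with $A'\ge2A\lambda^{12}$, large enough that $X_{t_1}\in\mathsf N_k(A')$ on $\mathsf G_{z_k}$. Dividing by (10), we obtain
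$$\mathbb Q^{x,y}\big(X_{t_2},X_{t_3}\in\mathsf N_k(r/4)\big)\ge1-\mathrm e^{-cR_n^2}.\tag{12}$$

*Energy in the well.* Put $\bar q=\int q_{t_4}(\cdot,y)\,d\varpi_k$. Since $q_{t_4}\le1$, (F3) gives
$$|q_t(x',y)-\bar q|\le2\mathrm e^{-2AR_n^2}\qquad(x'\in\mathsf N_k(r/4),\ t\in\{t_2,t_3\}).$$
By (12), the supremum of $q_{t_2}(\cdot,y)$ on this set is at least $q(x,y)/2$. Hence $\bar q\ge\mathrm e^{-AR_n^2}/3$. It follows that
$$\Lambda=\log\frac{q_{t_3}(X_{t_3},y)}{q_{t_2}(X_{t_2},y)}=\int_I(\beta-b)\cdot dB+\frac12\int_I|\beta-b|^2dt$$
satisfies $|\Lambda|\le C\mathrm e^{-AR_n^2}$ on the event in (12), where $B$ now drives the bridge. Lemma 4 gives $\mathbb E^{x,y}\Lambda^2=O(R_n^4)$. By Cauchy–Schwarz, $\mathbb E^{x,y}\Lambda\le\mathrm e^{-cR_n^2}$, which proves (c). ∎

### B.4 The bridge matching process

We take $\eta$ small in terms of geometric constants, and fix $r,H,\tau,K$ by Lemma 7.

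**Proof of Proposition 3(c).** By (1) and Lemma 7(a), $\pi^\star_e$ is a product of two site weights and $\mathrm e^{-S_e}$, up to a factor $\mathrm e^{\pm\eta R_n^2}$, where $n$ is the top of $e$. Lemma 6(b) gives
$$\pi^\star_{i,i+3}\pi^\star_{i+1,i+2}\le\mathrm e^{-\delta\zeta R_i^2+4\eta R_{i+3}^2}\,\pi^\star_{i,i+1}\pi^\star_{i+2,i+3}\le\mathrm e^{-cR_i^2}.$$

**Proof of Proposition 3(a).** All the products $\langle x_i,z_k\rangle$ are nonnegative. A short edge with top $n'$ therefore has $|\gamma_t^e|\ge R_{n'-9}/2$, and Lemma 7(b) gives
$$\mathbb Q^{x,y}\Big(\inf_t|\xi_t|<R_{n'-9}/4\Big)\le\mathrm e^{-cR_{n'}^2}.\tag{13}$$
For $\Pi\in\mathcal D$, the long edges with top $n'$ have mass at most $\mathrm e^{-R_{n'}}$. Lemma 4 and Cauchy–Schwarz now give (6), so Lemma 5 applies.

**Proof of Proposition 3(b).** Fix $\Pi\in\mathcal D$ and $n$. We write $\approx$ for equality up to $CR_n\mathrm e^{-\lambda R_n}$, with $C$ independent of $\Pi,n,R$. The long edges with top $n'>n$ have total mass $\approx0$, even when weighted by $R_{n'}$.

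*Step 1: the process stays near the paths $\gamma^e$.* Put $C_2=200\lambda^{12}$. Choose a geometric integer $n_0$ with $\lambda^{n_0-9}>8C_2$, and put $\bar\eta=3\eta\lambda^{n_0}$. Let $\mathcal E$ be the finite set consisting of all edges with top at most $n$ and all short edges with top at most $n+n_0$.

A path is *near $e$ at time $t$* if $|\xi_t-\gamma_t^e|\le\bar\eta R_n$. It is *regular* if it is near some edge of $\mathcal E$ whenever $|\xi_t|\le C_2R_n$.

Choose a smooth function $\chi(t,\xi)\in[0,1]$ that equals $1$ at all points violating this condition and is supported in
$$\mathsf S=\Big\{(t,\xi):|\xi|\le2C_2R_n,\ \min_{e\in\mathcal E}|\xi-\gamma_t^e|>\bar\eta R_n/3\Big\}.$$
The paths indexed by $\mathcal E$ have speed $O(R_n)$, so we can keep $\partial_t\chi$, $\nabla\chi$ and $\Delta\chi$ bounded uniformly in $n$ and $R$. Apply Itô's formula until $\chi$ first reaches $1$. Using $\mathbb M_t=\mathbb P_t$ and Jensen's inequality, we get
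$$\mathbb M(\text{not regular})\le\mathbb P((0,\xi_0)\in\mathsf S)+C\,\mathbb E_{\mathbb P}\int_0^T(1+|\beta_t|)1_{\mathsf S}(t,\xi_t)\,dt.$$

By Hölder's inequality and Lemma 4, a bridge whose edge has top $n'$ contributes at most $CR_{n'}\mathbb Q^{x,y}(\text{hit }\mathsf S)^{1/3}$. For edges in $\mathcal E$, use Lemma 7(b) at level $n+n_0$. For the other short edges, use (13). The remaining edges are long with top above $n$. Thus $\mathbb M(\text{not regular})\approx0$.

*Step 2: regular paths keep their labels.* Let $|i-n|\le9$ and $n-6\le k\le n+3$. On a regular path, each of the following properties holds either throughout its interval or nowhere on it:

- on $[0,3/4]$, being near an edge of $\mathcal E$ with even site $i$;
- on $[1/4,T-1/4]$, being near an edge of $\mathcal E$ with well $k$;
- on $[T-3/4,T]$, being near an edge of $\mathcal E$ with odd site $i$.

Indeed, each property defines a closed set of times, on which $|\xi_t|<C_2R_n$. At nearby times the path is therefore near some edge of $\mathcal E$. By Lemma 6(c), that edge has the same label when $\eta$ is small. So the set is also open.

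Define
$$\mathsf A_{i,k}=\{|\xi_t-(x_i+z_k)/2|\le\bar\eta R_n\},$$
where $t=1/2$ for even $i$ and $t=T-1/2$ for odd $i$. Let $J$ be either a singleton $\{i\}$ such that $\{i,n\}$ is short with top $n$, or the set of all $i$ such that $\{i,n\}$ is long with top $n$. Put $\mathsf A_{J,k}=\bigcup_{i\in J}\mathsf A_{i,k}$ and $\sigma_k(J)=\sum_{i\in J}\sigma_k(i)$.

Every edge of $\mathcal E$ containing $n$ has its well in $[n-6,n+3]$, and these wells only serve sites up to $n+9$. Following the three labels from site $n$, we find that on regular paths
$$\{\text{one endpoint is at site }n\text{ and the other is in }J\}\subset\bigsqcup_{k=n-6}^{n+3}\mathsf A_{n,k}\cap\mathsf A_{J,k},\tag{14}$$
with equality in the short case. In the long case, the inclusion holds because a site label $j\ge n-9$ on the other side would force the other endpoint to be at site $j$.

Each event $\mathsf A_{J,k}$ or $\mathsf A_{n,k}$ concerns a single time, so it has the same probability under $\mathbb M$ and $\mathbb P$. Lemmas 6(c) and 7(b), together with (13), give
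$$\mathbb M(\mathsf A_{n,k})\approx\sigma_k(n),\qquad\mathbb M(\mathsf A_{J,k})\approx\sigma_k(J).$$
On a regular path, either event forces $|\xi_{t_2}-z_k|\le\bar\eta R_n$. Put $\mathsf W=\{X_{t_2}\in\mathsf N_k(r/4)\}$. The marginal at $t_2$ and Lemma 7(b,c) then give
$$\mathbb M(\mathsf W)\approx\sigma_k,\qquad\mathbb M\big((\mathsf A_{n,k}\cup\mathsf A_{J,k})\setminus\mathsf W\big)\approx0.\tag{15}$$

*Step 3: the well erases the past.* We claim that
$$\mathbb E_{\mathbb M}\int_I|v-b|^21_{\mathsf N_k(r/2)}(X_t)\,dt\le\mathbb E_{\mathbb P}\int_I|\beta-b|^21_{\mathsf N_k(r/2)}(X_t)\,dt\le\mathrm e^{-cR_n^2}.$$
The first inequality is Jensen's. For the second, Lemma 7(c) covers the edges with well $k$. Any other edge, with top $n'$, visits $\mathsf N_k(r/2)$ during $I$ with probability at most $\mathrm e^{-cR_{n\vee n'}^2}$, by Lemmas 6(c) and 7(b). Lemma 4 and Cauchy–Schwarz bound its contribution.

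On $\mathsf W$, compare the continuation of $\mathbb M$ over $I$ with the pure well, stopping both at $\partial\mathsf N_k(r/2)$. By Girsanov's theorem and Pinsker's inequality, the two laws, jointly with the past, are within $\mathrm e^{-cR_n^2}$ in total variation. By (F3), up to an error of the same form, no stopping occurs and $X_{t_3}$ has law $\varpi_k$ independently of the path before $t_2$.

Let $\mathsf A$ be whichever of $\mathsf A_{n,k}$ and $\mathsf A_{J,k}$ concerns time $1/2$, and let $\mathsf A'$ be the other. Put
$$g=\int\mathbb M(\mathsf A'\mid X_{t_3}=x)\,\varpi_k(dx)\in[0,1].$$
The Markov property at $t_3$ and (15) give
$$\mathbb M(\mathsf A\cap\mathsf A')\approx g\,\mathbb M(\mathsf A),\qquad\mathbb M(\mathsf A')\approx g\,\sigma_k.$$
Since $\sigma_k(n)$ and $\sigma_k(J)$ are at most $\sigma_k$, eliminating $g$ does not amplify the errors. Therefore
$$\mathbb M(\mathsf A_{n,k}\cap\mathsf A_{J,k})\approx\frac{\sigma_k(n)\sigma_k(J)}{\sigma_k}.$$
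Summing over $k$ in (14) and comparing with (3) proves Proposition 3(b). ∎

## C Proof of Proposition 2

**Markov mixtures.** If (1) holds, then on each $[0,t]$ with $t<T$, the measure $\mathbb P$ is an $h$-transform of $\mathbb Q$ with $h_t=\int q_t(\cdot,y)\,\nu_T(dy)$. It is therefore Markov and is its own bridge matching process.

Conversely, let $\tilde q>0$ be the transition density from time $0$ to $T/2$. Under $\mathbb P$, the law of the endpoints given $X_{T/2}=z$ is proportional to
$$\tilde q(x,z)\,q_{T/2}(z,y)\,q(x,y)^{-1}\,\Pi(dx,dy).$$
If $\mathbb P$ is Markov, this is a product measure for almost every $z$, which gives (1). It remains to show that $\mathbb M_{0,T}=\Pi$ implies $\mathbb M=\mathbb P$.

**Fixed points have finite mutual information.** Let $\mu_t^x$ be the law of $X_t$ under $\mathbb M$ given $X_0=x$, and let $\varphi_t$ be the heat kernel. Duhamel's formula reads
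$$\mu_t^x=\varphi_t(\cdot-x)-\int_0^t\nabla\varphi_{t-s}*(v_s\mu_s^x)\,ds.$$
For $r>1$ close to $1$, both $\|\varphi_t\|_r$ and $\|\nabla\varphi_t\|_r$ are integrable on $(0,T)$. Hence
$$\int\!\!\int_0^T\|\mu_t^x\|_r\,dt\,\Pi_0(dx)\le C\Big(1+\mathbb E_{\mathbb M}\int_0^T|v_t|\,dt\Big)<\infty.$$
Every density satisfies $\int\mu\log\mu\le\frac r{r-1}\log\|\mu\|_r$, and $X_t$ has a finite first moment. So for some $t\in(0,T)$, the average relative entropy of $\mu_t^x$ with respect to the density proportional to $\mathrm e^{-|z|}$ is finite.

Thus $X_0$ and $X_t$ have finite mutual information. By the Markov property and data processing, so do $X_0$ and $X_T$. Since $\Pi_T$ has finite entropy,
$$\Pi(dx,dy)=\Pi_0(dx)f(y\mid x)\,dy,\qquad\log f(X_T\mid X_0)\in L^1(\Pi).\tag{16}$$

In its own filtration, $\mathbb P$ has drift $a_t=\mathbb E_{\mathbb P}[\beta_t\mid X_s,\ s\le t]$, which is the augmented drift. We have $v_t(X_t)=\mathbb E_{\mathbb P}[a_t\mid X_t]$.

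**Case (a).** Start $\mathbb Q$ from $\Pi_0$. By (16), Lemma 4 and the second moments,
$$\mathrm{KL}(\mathbb P\,|\,\mathbb Q)=\mathrm{KL}(\Pi\,|\,\mathbb Q_{0,T})<\infty.$$
The entropy form of Girsanov's theorem (Léonard, 2012, Theorem 2.3) identifies this quantity with $\frac12\mathbb E_{\mathbb P}\int|a-b|^2dt$. Data processing, Girsanov's theorem and Jensen's inequality give
$$\mathrm{KL}(\Pi\,|\,\mathbb Q_{0,T})\le\mathrm{KL}(\mathbb M\,|\,\mathbb Q)\le\tfrac12\mathbb E_{\mathbb M}\int|v-b|^2dt\le\tfrac12\mathbb E_{\mathbb P}\int|a-b|^2dt.$$
All terms are therefore equal. By the chain rule for relative entropy, $\mathbb M$ has the bridges of $\mathbb Q$, so $\mathbb M=\mathbb P$.

**Case (b).** Take $T=1$ and put $Y=X_1-X_0$. Consider a law $\mathbb L$ with endpoint coupling $\Pi$ and dynamics $dX=u\,dt+dB$, where $\mathbb E\int|u|\,dt<\infty$. Define
$$\mathcal G(\mathbb L)=\tfrac12\mathbb E\int_0^1|u_t-Y|^2dt-\mathbb E[Y\cdot B_1]\in(-\infty,\infty].$$
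The last term is finite because $p>1$.

Let $\Phi_L(u)$ equal $|u|^2/2$ for $|u|\le L$, and $L|u|-L^2/2$ otherwise. The quantity
$$\Phi_L(u)-\Phi_L(Y)-\nabla\Phi_L(Y)\cdot(u-Y)$$
lies in $[0,|u-Y|^2/2]$ and tends to the upper endpoint as $L\to\infty$. We also have $|\nabla\Phi_L(Y)|\le|Y|$ and $\int_0^1(u_t-Y)\,dt=-B_1$. Consequently,
$$\mathcal G(\mathbb L)=\lim_{L\to\infty}\Big(\mathbb E\int_0^1\Phi_L(u_t)\,dt-\mathbb E\,\Phi_L(Y)\Big).$$
The function $\Phi_L$ is convex, and $Y$ has the same law under $\mathbb M$ and $\mathbb P$. Jensen's inequality therefore gives
$$\mathcal G(\mathbb M)\le\mathcal G(\mathbb P).\tag{17}$$

Let $\mathbb Q$ be Brownian motion started from $\Pi_0$, and put $\Lambda=\log f(X_1\mid X_0)-\log\varphi(0)$, which is integrable by (16). Then $\log(d\mathbb P/d\mathbb Q)=\Lambda+|Y|^2/2$. Whenever $\int|u|^2dt<\infty$ almost surely, Girsanov's formula can be rearranged as
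$$\log\frac{d\mathbb L}{d\mathbb Q}-\frac{|Y|^2}2=\int_0^1u\cdot dB+\frac12\int_0^1|u-Y|^2dt-Y\cdot B_1.\tag{18}$$

We first apply this to $\mathbb P\ll\mathbb Q$. Put $E=\int|a|^2dt$. The exponential supermartingale of $-\frac12\int a\cdot dB$ gives
$$\mathbb E_{\mathbb P}\exp\big(E/8-\Lambda/2-|Y|^2/4\big)\le1.$$
Thus $E$ is at most $2|Y|^2$ plus an integrable variable, and $\mathbb E\sqrt E<\infty$. By the Burkholder–Davis–Gundy inequality, the stochastic integral in (18) has mean zero. Hence $\mathcal G(\mathbb P)=\mathbb E_\Pi\Lambda<\infty$.

By (17), $\mathbb E_{\mathbb M}\int|v-Y|^2dt<\infty$, so $\mathbb E_{\mathbb M}(\int|v|^2dt)^{1/2}<\infty$. Thus (18) also applies to $\mathbb M$, again with a mean-zero stochastic integral. Since $f(X_1\mid X_0)>0$ almost surely under $\mathbb M$, we have $\mathbb M\ll\mathbb P$ and
$$\mathrm{KL}(\mathbb M\,|\,\mathbb P)=\mathcal G(\mathbb M)-\mathbb E_\Pi\Lambda=\mathcal G(\mathbb M)-\mathcal G(\mathbb P)\le0.$$
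Therefore $\mathbb M=\mathbb P$. ∎
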